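# Double-robust empirical efficiency maximisation for linear instrumental variable estimators with many covariates

Claude

*Autonomous unpublished manuscript*

Double-robust G-estimators of an exposure effect remain consistent when either a model for the outcome or a model for the instrumental variable (IV) is correct. Their precision depends on an index function and a covariate adjustment. Vansteelandt and Didelez (2015) showed that both can be chosen optimally within possibly misspecified classes, provided that these have fixed dimension and that the effect is constant. We construct an estimator that retains double robustness and this efficiency guarantee when the two classes have any dimension $o(n)$ and the IV model has dimension $o(\sqrt n)$. It allows for effect modification, is optimal for all linear combinations of the effect parameters at once, and comes with a double-robust variance estimator. No sparsity, eigenvalue or leverage conditions are placed on the terms of the index function or the outcome model. Although the variance criterion is not convex, only convex optimisation is needed. We further show that no estimator can give the guarantee once either class has dimension proportional to $n$.

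## 1 Introduction

Instrumental variables $Z$ make it possible to learn the effect of an exposure $X$ on an outcome $Y$ despite unmeasured confounding. Most IV analyses also involve covariates $C$, which may be needed to justify the instrument or may serve to increase precision. G-estimators (Robins, 1994; Okui et al., 2012) use covariates through a working model for the outcome and one for the law of $Z$ given $C$, only one of which must hold. They are, however, efficient only when further working models are correct, and can be very imprecise otherwise.

Empirical efficiency maximisation (Rubin and van der Laan, 2008; Cao et al., 2009) responds to this by choosing nuisance parameters to minimise the estimated variance; see also Tan (2010) and Rotnitzky et al. (2012). Vansteelandt and Didelez (2015, Proposition 8) applied it jointly to the index function and the outcome model of a G-estimator. Their estimator is consistent and asymptotically normal (CAN) when either working model holds. When the law of $Z$ given $C$ is known, it is moreover as precise as the best member of the chosen class. Their appendix discusses estimation of that law. They treat a scalar effect and models of fixed dimension, and leave open what can be achieved with high-dimensional covariates.

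Later work answers parts of this question. For randomised experiments, Wager et al. (2016), Lei and Ding (2021), Lu et al. (2025) and Gu et al. (2025) study adjustment for many covariates. The last of these attain the variance of the best linear adjustment with $o(n)$ bounded covariates whose Gram matrix is well conditioned. Kakehi (2026) considers ratios of treatment effects. These results rely on a known assignment mechanism and optimise the adjustment alone. For unknown instrument laws, Sun and Tan (2022) obtain model-assisted inference under sparsity. Double machine learning (Chernozhukov et al., 2018) has been combined with variance-minimising weights (Young and Shah, 2024) and with learned instruments (Scheidegger et al., 2025). Its efficiency guarantees require consistent estimation of the true regression functions, which is not generally possible with many covariates. To our knowledge, no existing result preserves both conclusions of Vansteelandt and Didelez in growing dimensions.

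In this article we establish such a result. Section 2 introduces the models. Section 3 constructs instruments that remain double-robust with many covariates. Section 4 replaces the joint variance minimisation by a convex problem and gives the main result, Proposition 1. Section 5 shows that its conditions on the dimensions of the index function and the outcome model are necessary. All proofs are in the appendices.

## 2 Linear instrumental variable models

We observe $n$ independent copies of $(Y,X,Z,C)$, whose law may change with $n$. Let $X\in\mathbb R^k$, with $k$ fixed, contain the exposure and its products with any effect modifiers. The linear IV model $\mathcal M$ states that
$$
E(R\mid Z,C)=\omega(C),\qquad R=Y-\psi^{*T}X,
$$
for an unknown function $\omega$. We write $\epsilon=R-\omega(C)$.

The outcome model $\mathcal A_y$ states that $\omega(C)=\beta^{*T}B$, where $B$ is a vector of $p$ functions of $C$ that includes the constant. The IV model $\mathcal A_z$ states that $Z$ has conditional density $f(z\mid C;\gamma^*)$, with $\gamma^*$ in a convex set $\Gamma\subset\mathbb R^r$. The case $r=0$ is that of a fully specified law. The densities have common support, are twice continuously differentiable in $\gamma$, and have scores $S_\gamma$ with conditional mean zero. We write $E_\gamma(\cdot\mid C)$ for the corresponding expectation.

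Index functions are linear combinations of $q$ given functions $e=e(Z,C)$. The first $k$ of these, denoted $e_0$, form a simple initial choice, such as a dichotomous $Z$ when $k=1$. We assume that $E_\gamma(\|e\|^2+\|S_\gamma\|^2\mid C)$ is finite. For $\alpha\in\mathbb R^{q\times k}$, let $h_\alpha=\alpha^T\{e-E(e\mid C)\}$ and $J_\alpha=E(h_\alpha X^T)$. Under $\mathcal M\cap\mathcal A_z$, define
$$
V(\alpha,\beta,\Delta)=J_\alpha^{-1}\,\mathrm{Var}\{h_\alpha(R-\beta^TB)-\Delta S_{\gamma^*}\}\,J_\alpha^{-T}.\tag{1}
$$
For $\Delta=0$, this is the asymptotic variance of the G-estimator that uses the values $(\alpha,\beta)$ and the true instrument law. With $k=1$, it is the criterion of Vansteelandt and Didelez. In fixed dimensions, maximum likelihood estimation of $\gamma^*$ corresponds to the variance-minimising $\Delta\in\mathbb R^{k\times r}$.

We call a sequence $(\alpha,\beta,\Delta)$ a *benchmark* if
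$$
E\Big\{\sup_\gamma E_\gamma(\|h_\alpha\|^8\mid C)\Big\},\qquad E(\beta^TB)^8,\qquad \|J_\alpha^{-1}\|,\qquad \|\Delta\|
$$
are bounded in $n$. A benchmark may depend on the unknown law of the data. The bounds concern only the linear combinations that it uses, and need not be known.

Throughout, $x^{\otimes2}=xx^T$, and $M\preceq M'$ means that $M'-M$ is positive semi-definite. Unconditional expectations of fitted functions are over a new observation.

## 3 Double-robust estimation with many covariates

Put
$$
d=p+q+r\sqrt n,\qquad t=n/d,
$$
and suppose that $t\to\infty$. Choose $L\to\infty$ with $\log L=o(\log t)$, and integers $4\le\ell_0\to\infty$ with $\ell_0=o(\log L)$.

Split the data into folds $\mathcal I_1$ and $\mathcal I_2$ of size $m=\lceil n/L\rceil$, and a main fold $\mathcal I_3$ of size $n-2m\sim n$. The first fold provides an estimator $\bar\gamma\in\Gamma$. We abbreviate $\bar E=E_{\bar\gamma}$ and $\bar S=S_{\bar\gamma}$.

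### 3.1 Calibrated instruments

Consider a fold $\mathcal I\in\{\mathcal I_2,\mathcal I_3\}$ of size $N$. Let $\xi(Z,C)\in\mathbb R^s$ satisfy $\bar E(\xi\mid C)=0$, and let $\Omega(C)$ be a positive definite $s\times s$ matrix. Both may depend on earlier folds. For $j\in\mathcal I$, set
$$
D_j=\big(B_j^T\otimes I_s,\ \ \Omega_j^{-1}\bar E(\xi\bar S^T\mid C_j)\big),\qquad G_j=D_j^T\Omega_jD_j.
$$
Choose weights $w\in[0,1]^N$ to maximise $\sum_jw_j$ subject to
$$
w_jG_j\preceq t^{-1/2}\sum_{i\in\mathcal I}w_iG_i\qquad\text{for all }j\in\mathcal I.\tag{2}
$$
This semi-definite program is a block version of the leverage-reducing reweighting of Cohen et al. (2015).

Let $U_j=(w_j\Omega_j)^{1/2}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{Ns}$ onto $\{(U_jD_j\eta)_{j\in\mathcal I}:\eta\in\mathbb R^{sp+r}\}$. The *calibrated instrument* $W_j$ is defined by
$$
\zeta_j=w_j^{1/2}\Omega_j^{-1/2}\xi_j,\qquad \tilde\zeta=(I-\Pi)\zeta,\qquad W_j=U_j\tilde\zeta_j.\tag{3}
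$$
The first block of $D_j$ ensures that $\sum_jW_jB_j^T=0$, which eliminates $\omega$ under $\mathcal A_y$. The second block removes the first-order effect of estimating $\gamma^*$ under $\mathcal A_z$. These are the two types of orthogonality used in bias-reduced estimation (Vermeulen and Vansteelandt, 2015). Here they are imposed by a projection that depends on the current fold only through its covariates.

For variance estimation, write $y_a(x)=(U_jax_j)_{j\in\mathcal I}$ for $a\in\mathbb R^s$ and scalars $x_j$. Given residuals $\tilde R_j$, define $\phi_j\in\mathbb R^s$ by
$$
a^T\phi_j=\tilde\zeta_j^T\{(I-\Pi)y_a(\tilde R)\}_j\qquad\text{for all }a.\tag{4}
$$

### 3.2 A preliminary estimator

Apply (3) to $\xi=h^0=e_0-\bar E(e_0\mid C)$ with $\Omega=I_k$, and call the result $W_j^0$. For $i=2,3$, let
$$
J_i=\frac1{|\mathcal I_i|}\sum_{j\in\mathcal I_i}W_j^0X_j^T,\qquad \tilde\psi_i=J_i^{-1}\frac1{|\mathcal I_i|}\sum_{j\in\mathcal I_i}W_j^0Y_j.
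$$
This is a weighted two-stage least squares estimator when $r=0$. On fold $\mathcal I_i$ we use the residuals $\tilde R=Y-\tilde\psi_i^TX$, and we denote the resulting vectors (4) by $\phi_j^0$.

### 3.3 Regularity conditions

For a constant $\kappa$, we assume the following.

**(C1)** $E\|X\|^8+ER^8\le\kappa$, $\ E(\epsilon^2\mid Z,C)\ge1/\kappa$, $\ E(\epsilon^4\mid Z,C)\le\kappa$ and $\|e_0\|\le1$.

**(C2)** If $\mathcal A_z$ holds and $r>0$, then $\|\bar\gamma-\gamma^*\|^2=O_p(r/m)$ and $E\bar F_u^4\le\kappa$ for every unit vector $u$, where
$$
F_u=\sup_\gamma\Big\{|u^TS_\gamma|+\big|u^T(\partial S_\gamma/\partial\gamma^T)u\big|^{1/2}\Big\},\qquad \bar F_u^4=\sup_\gamma E_\gamma(F_u^4\mid C).
$$

**(C3)** $J_2^{-1}$ and $J_3^{-1}$ are $O_p(1)$.

For a logistic IV model, the moment bound in (C2) holds when unit linear combinations of its regressors have bounded fourth moments. Condition (C3) is the rank condition for the preliminary estimator. Let $J_0=E[\{e_0-E(e_0\mid C)\}X^T]$. Appendix A shows that
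$$
\|J_i-J_0\|\le\mathrm{rms}\{E(e_0\mid C)-\bar E(e_0\mid C)\}\ \min_\Theta\mathrm{rms}\{E(X\mid C)-\Theta B\}+o_p(1),\tag{5}
$$
where rms is the root mean square over $\mathcal I_i$. Under $\mathcal A_z$, or when $E(X\mid C)$ is linear in $B$, (C3) therefore just says that $J_0^{-1}$ is bounded.

## 4 Improved empirical efficiency maximisation

### 4.1 A convex criterion

Criterion (1) involves the product $h_\alpha\,\beta^TB$ and is not convex. Giving a free coefficient to each product of an index term and a covariate would restore convexity, but at the price of $pq$ parameters. We instead exploit that, for each component of $h_\alpha$, the matrix of these coefficients has rank one. We control it by an empirically weighted nuclear norm, a device from matrix completion (Foygel et al., 2011; Ledent et al., 2021).

Let $\mathbb P$ be the average over $\mathcal I_2$. Let $A$ stack $e-\bar E(e\mid C)$ and $\bar S$. Using Moore–Penrose inverses, put $\tilde A=(\mathbb PAA^T)^{-1/2}A$ and $\tilde B=(\mathbb PBB^T)^{-1/2}B$. We consider pairs of $k$-vectors $(h,g)$ with components
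$$
h_l=a_l^TA,\qquad g_l=\tilde A^TM_l\tilde B.
$$
The *size* of component $l$ is the seminorm
$$
\big[\mathbb P\{h_l^2+\bar E(h_l^2\mid C)\}^4\big]^{1/8}+\|M_l\|_*,
$$
where $\|\cdot\|_*$ is the sum of the singular values. For $\ell=\ell_0,\dots,2\ell_0$, solve
$$
\nu_\ell=\min\big\{\mathbb P\|h\tilde R-g\|^2:\ \mathbb P(hX^T)=\mathbb P(h^0X^T),\ \text{all sizes}\le2^\ell\big\}.\tag{6}
$$
These problems are convex, and $(h^0,0)$ is feasible. Select the $\ell\in\{\ell_0,\dots,2\ell_0-1\}$ that minimises $\nu_\ell-\nu_{\ell+1}$, and let $(\hat h,\hat g)$ solve (6) for that $\ell$. This selection will give optimality for all linear combinations of $\psi^*$ simultaneously.

Let $[x]_b$ truncate each coordinate of $x$ to $[-b,b]$, and let $\langle x\rangle_b=x\min(1,b/\|x\|)$. Define
$$
h'=[\hat h]_L,\quad g'=\langle\hat g\rangle_L,\quad \bar h=h'-\bar E(h'\mid C),\quad \bar g=g'-\bar E(g'\mid C).
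$$

### 4.2 Double robustness and efficiency

The function $\bar g$ need not be a product of $\bar h$ and an outcome model, so that $\bar hR-\bar g$ is not itself double-robust. We therefore calibrate it. On the main fold, apply (3) and (4) with
$$
\xi=(\bar h^T,\bar g^T)^T,\qquad \Omega=\bar E(\xi\xi^T\mid C)+L^{-1}I_{2k}.
$$
Let $W_j^1$ and $\phi_j^1$ be the first $k$ coordinates of $W_j$ and $\phi_j$. If $N^{-1}\sum_j\|W_j^1-\bar h_j\|^2>1$, reset all $W_j^1$ and $\phi_j^1$ to zero. With sums over $\mathcal I_3$, put $\hat J=N^{-1}\sum_jW_j^1X_j^T$ and $Q=I-\hat JJ_3^{-1}$, and define
$$
\hat\psi=\tilde\psi_3+J_3^{-1}\frac1N\sum_jW_j^1\tilde R_j,\qquad
\hat V=J_3^{-1}\Big\{\frac1N\sum_j(\phi_j^1+Q\phi_j^0)^{\otimes2}\Big\}J_3^{-T}.
$$

**Proposition 1** *Double robustness and efficiency with many covariates*

*Suppose that $p+q=o(n)$, that $r=o(\sqrt n)$, and that (C1)–(C3) hold.*

*(a) Along every sequence of laws in $\mathcal M\cap(\mathcal A_y\cup\mathcal A_z)$, both $\hat V$ and $\hat V^{-1}$ are $O_p(1)$, and*
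$$
\hat V^{-1/2}\sqrt n\,(\hat\psi-\psi^*)\to N(0,I_k)\quad\text{in distribution}.
$$

*(b) Along every sequence of laws in $\mathcal M\cap\mathcal A_z$, and for every benchmark,*
$$
\hat V\preceq V(\alpha,\beta,\Delta)+o_p(1)\,I_k.
$$

Proof: see Appendix B. $\square$

Because the laws may change with $n$, Wald regions based on $\hat V$ have uniform asymptotic coverage over any class on which the conditions hold uniformly. Part (b) needs no correct model for the outcome, the exposure or the residual variance.

To illustrate, let $Z$ be dichotomous with known law, let $e=ZC$ and $B=C$, with $C$ including the constant, and let $k=1$. This is the leading example of Vansteelandt and Didelez (2015). Proposition 1 extends their guarantee from a fixed number of covariates to any number $o(n)$. The covariates may be collinear, and may include heavy-tailed variables and indicators of rare categories. If the postulated law of $Z$ is wrong but $\omega$ is linear, inference remains valid.

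### 4.3 Nonlinear working models and covariate selection

The proof of Proposition 1 allows $e$, $B$ and the benchmark to depend on the first fold, with $e_0$ kept fixed and the benchmark bounds holding in probability. It uses $\mathcal A_y$ only through
$$
\min_\beta E\{\omega(C)-\beta^TB\}^2=o_p(1/n).\tag{7}
$$
Part (a) thus extends to a nonlinear outcome model $m_y(C;\beta)$ of fixed dimension, whose second derivatives have an envelope with bounded second moment. It suffices to append $m_y(C;\bar\beta)$ and its gradient to $B$, where $\bar\beta$ is a first-fold estimator that is $\sqrt m$-consistent under that model. The left side of (7) is then $O_p(m^{-2})$. Part (b) also extends beyond linear classes.

**Corollary 2** *Efficiency within general classes*

*Let $r$ be fixed and $\psi^*$ bounded. Let $\mathcal E$ and $\mathcal B$ be pointwise measurable VC-subgraph classes of functions of $(Z,C)$ and of $C$, with index at most $v=o(n)$. Replace $d$ by $d+v+2\sqrt n$. One can append to each of $e$ and $B$ at most $\sqrt n$ functions, chosen from the first fold, with the following property. Under the conditions of Proposition 1, part (b) also holds for every G-estimator with index components in $\mathcal E$ and covariate adjustment in $\mathcal B$, provided that their eighth moments, the inverse Jacobian and $\Delta$ are bounded.*

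Proof: see Appendix C. $\square$

For instance, linear combinations of $s$ out of $P$ candidate terms form a class of index $O\{s\log(3P/s)\}$. When this is $o(n)$, one can match the best joint selection of instruments and covariates, even if $P$ greatly exceeds $n$. The search used for this corollary is not a convex problem.

## 5 Limits to efficiency maximisation

Let $C$ be uniform on $D\ge\varrho n$ strata, for a constant $\varrho>0$. Let $Z=\pm1$ with known probability $1/2$, independently of $C$, and let $k=1$ and $e_0=Z$. We consider two designs:

1. $e=Z$, and $B$ spans the stratum indicators, so that $p=D$ and $q=1$.
2. $B=1$, and $e$ spans the products of $Z$ with the stratum indicators, so that $p=1$ and $q=D$.

**Proposition 3** *Necessity of $p+q=o(n)$*

*Let $1\le\lambda<1+\varrho/(2+3\varrho)$. In neither design do there exist statistics $(\hat\psi,\hat V)$ such that, along all sequences of laws in $\mathcal M\cap\mathcal A_y\cap\mathcal A_z$ that satisfy (C1) and have bounded $J_0^{-1}$,*
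$$
\hat V^{-1/2}\sqrt n(\hat\psi-\psi^*)\to N(0,1)\quad\text{and}\quad\hat V\le\lambda V(\alpha,\beta,0)+o_p(1)\ \text{ for every benchmark}.
$$

Proof: see Appendix C. $\square$

The guarantee therefore fails by a constant factor for every estimator, even when both working models are correct. The second design reflects the familiar cost of many instruments (Bekker, 1994; Hahn, 2002).

## 6 Discussion

We have shown that an IV analysis can match the best combination of index function and covariate adjustment, while remaining double-robust, whenever the two classes have dimension $o(n)$. This range cannot be enlarged. The guarantee covers effect modification and estimated instrument laws.

Several limitations remain. The efficiency guarantee requires a correct IV model, and we do not claim that $r=o(\sqrt n)$ is necessary. Condition (C3) excludes weak instruments. Finally, the tuning sequences were chosen to keep the proofs short, and the remainder terms may vanish slowly. We have not studied finite-sample performance or data-driven tuning.

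## Appendix A: Robustness of calibrated instruments

*Conventions.* Passing to subsequences, we may assume that either $\mathcal A_z$ or (7) holds along the whole sequence. We write $\tilde O(x_n)$ for a quantity that is $O_p(L^cx_n)$ for some fixed $c$. Put $\iota=nt^{-1/2}$. Then $\iota\ge\max(d,\sqrt n)$, and $\tilde O(\iota)=o_p(m)$. We repeatedly use the conditional forms of the inequalities of Markov and Chebyshev.

Under $\mathcal A_z$, let $\theta=\gamma^*-\bar\gamma$, let $u$ be its direction, and let $f^*$ and $\bar f$ be the two conditional densities. Taylor's formula along the segment from $\bar\gamma$ to $\gamma^*$ gives
$$
\delta_1(C):=\int|f^*-\bar f|\le\|\theta\|\bar F_u,\qquad \delta_2(C):=\int|f^*-\bar f-\theta^T\bar S\bar f|\le\|\theta\|^2\bar F_u^2.
$$
Since $r\le\sqrt n/t$, we have $\|\theta\|^2=\tilde O(n^{-1/2}t^{-1})$. On the second and third folds, $\sum_j\bar F_u(C_j)^4=O_p(n)$. Hence
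$$
(E\delta_1^4)^{1/4}+\max_j\delta_1(C_j)=\tilde O(t^{-1/2}),\qquad \sum_j\delta_2(C_j)^2=\tilde O(t^{-2}).\tag{A.1}
$$

In the setting of Section 3.1, let $\mathcal C$ be the $\sigma$-field generated by the earlier folds and $(C_j)_{j\in\mathcal I}$. Fix $a\in\mathbb R^s$ and define
$$
\zeta^\mu=E(\zeta\mid\mathcal C),\qquad \zeta^\circ=\zeta-\zeta^\mu,\qquad \rho=(I-\Pi)y_a(\omega).
$$
Note that $w$, $\Pi$ and $\rho$ are $\mathcal C$-measurable.

**Lemma 4** *Expansion for calibrated instruments*

*Let $s$ be fixed, and let $\|\xi\|$, $\|\Omega\|$ and $\|\Omega^{-1}\|$ be bounded by a power of $L$.*

*(i) $\sum_j(1-w_j)$, $\max_j\|W_j\|^2$ and $\max_j\|\rho_j\|^2$ are $\tilde O(\iota)$.*

*(ii) Under $\mathcal A_z$, put $T_j=\zeta_j^{\circ T}\rho_j+w_ja^T\xi_j\epsilon_j$. Then*
$$
\sum_j\|W_j-\xi_j\|^2=\tilde O(\iota),\qquad \sum_ja^TW_jR_j=\sum_jT_j+o_p(\sqrt N).
$$

*(iii) Under (7), put $T_j=a^TW_j\epsilon_j$. Then*
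$$
\sum_ja^TW_jR_j=\sum_jT_j+o_p(1)\Big\{\sum_j(a^TW_j)^2\Big\}^{1/2}.
$$

*(iv) In both cases, if $\tilde R$ is based on an estimator with error $\tilde O(n^{-1/2})$, then $\sum_j(a^T\phi_j-T_j)^2=\tilde O(\iota)$.*

*Proof.* (i) For $\tau>0$, maximise $\sum_jw_j$ with the sum in (2) replaced by $G=\sum_iw_iG_i+\tau I$. Increasing $w_j$ relaxes all constraints except possibly the $j$th. At a maximiser, $w_j<1$ therefore implies that the $j$th constraint is tight, and so that $\mathrm{tr}(G^{-1}w_jG_j)\ge t^{-1/2}$. These traces sum to at most $sp+r$. Thus
$$
\sum_j(1-w_j)\le(sp+r)t^{1/2}\le s\iota.
$$
A limit point as $\tau\to0$ satisfies (2), so that the same bound holds for our weights.

By (2), every $x$ in the range of $\Pi$, and every diagonal block $\Pi_{jj}$, satisfies
$$
\|x_j\|^2\le t^{-1/2}\|x\|^2,\qquad \|\Pi_{jj}\|\le t^{-1/2}.\tag{A.2}
$$
We have $\max_j\|\zeta_j\|=\tilde O(1)$, $\|y_a(\omega)\|^2=\tilde O(n)$ and $\max_j\omega(C_j)^2=O_p(n^{1/4})$. Hence $\max_j\|\tilde\zeta_j\|^2$ and $\max_j\|\rho_j\|^2$ are $\tilde O(\iota)$, which proves (i).

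(ii) Given $\mathcal C$, the blocks of $\zeta^\circ$ are independent and centred, with covariances bounded by a power of $L$. The same holds for $y_a(\epsilon)$ given $\mathcal C$ and all $Z_j$. As $\mathrm{tr}\,\Pi\le sd$, we obtain $\|\Pi\zeta^\circ\|^2=\tilde O(d)$. These facts do not require $\mathcal A_z$.

Under $\mathcal A_z$, we have $E(\xi\mid C)=\int\xi(f^*-\bar f)$, so that $\|\zeta^\mu\|^2=\tilde O(d)$ by (A.1). Hence $\|\Pi\zeta\|^2=\tilde O(d)$. The first claim follows from (i) and $W_j-w_j\xi_j=-U_j(\Pi\zeta)_j$.

The vector with blocks $U_j\Omega_j^{-1}\bar E(\xi\bar S^T\mid C_j)\theta$ lies in the range of $\Pi$. Its $j$th block differs from $\zeta_j^\mu$ by at most a power of $L$ times $\delta_2(C_j)$. Therefore
$$
\|(I-\Pi)\zeta^\mu\|=\tilde O(t^{-1}).\tag{A.3}
$$
Now
$$
\sum_ja^TW_jR_j=\zeta^T(I-\Pi)y_a(R)=\sum_jT_j+\rho^T(I-\Pi)\zeta^\mu-(\Pi\zeta)^Ty_a(\epsilon).
$$
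The second term is $\tilde O(\sqrt n/t)$. The third has conditional mean zero and variance $\tilde O(d)$. Both are $o_p(\sqrt N)$.

(iii) Let $\beta$ attain (7). Then $\sum_j\{\omega(C_j)-\beta^TB_j\}^2=o_p(1)$. The claim follows from $\sum_jW_jB_j^T=0$ and the Cauchy–Schwarz inequality. We also find that $\|\rho\|^2=\tilde O(1)$ in this case.

(iv) With $x=(I-\Pi)y_a(\tilde R-R)$, for which $\|x\|^2=\tilde O(1)$,
$$
a^T\phi_j=\tilde\zeta_j^T\rho_j+a^TW_j\epsilon_j-\tilde\zeta_j^T\{\Pi y_a(\epsilon)\}_j+\tilde\zeta_j^Tx_j.
$$
The sum of squares of the last term is at most $\max_j\|\tilde\zeta_j\|^2\|x\|^2=\tilde O(\iota)$. That of the third has conditional mean $\tilde O(t^{-1/2})\|\tilde\zeta\|^2=\tilde O(\iota)$, by (A.2). Under (7), the first term is bounded in the same way as the last.

Under $\mathcal A_z$, use $\tilde\zeta-\zeta^\circ=-\Pi\zeta^\circ+(I-\Pi)\zeta^\mu$. By (A.2), $\sum_j\{(\Pi\zeta^\circ)_j^T\rho_j\}^2$ has conditional mean $\tilde O(t^{-1/2})\|\rho\|^2=\tilde O(\iota)$. The corresponding sum for $(I-\Pi)\zeta^\mu$ is $\tilde O(\iota)$ by (i) and (A.3). Finally, $\sum_j\|W_j-w_j\xi_j\|^2\epsilon_j^2=\tilde O(d)$. $\square$

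*The preliminary estimator.* Here $\Omega=I$ and $\|\xi\|\le2$, so that $\sum_j\|W_j^0\|^2\le4N$ and $\|\rho\|^2=O_p(N)$. In both cases of Lemma 4, the $T_j$ are conditionally independent and centred, with variances summing to $O_p(N)$. With (C3), this gives
$$
\tilde\psi_i-\psi^*=O_p(|\mathcal I_i|^{-1/2}),\qquad \sum_jW_j^0R_j=O_p(\sqrt N),\qquad \sum_j\|\phi_j^0\|^2=O_p(N).\tag{A.4}
$$

*Proof of (5).* Write $W^0=W^\circ+W^\mu$, according to $\zeta=\zeta^\circ+\zeta^\mu$. By (i) and $\|\Pi\zeta^\circ\|^2=\tilde O(d)$, the vectors $W_j^\circ$ differ from $e_{0j}-E(e_0\mid C_j)$ by $o_p(1)$ in root mean square. They thus contribute $J_0+o_p(1)$.

The $W_j^\mu$ are $\mathcal C$-measurable, and $\max_j\|W_j^\mu\|^2=o_p(N)$ by (A.2). In their contribution we may therefore replace $X_j$ by $E(X\mid C_j)$, at a cost of $o_p(1)$. They are orthogonal to $B$, and their root mean square is at most that of $E(h^0\mid C)$. The Cauchy–Schwarz inequality gives (5). $\square$

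## Appendix B: Convex efficiency maximisation

**Lemma 5** *Properties of the fitted estimating function*

*Under either working model, $E\|\bar h\|^2=O_p(1)$. Under $\mathcal A_z$, for every benchmark,*
$$
E(\bar hX^T)=J_0+o_p(1),\qquad E(\bar hR-\bar g)^{\otimes2}\preceq J_0V(\alpha,\beta,\Delta)J_0^T+o_p(1)I.
$$

*Proof.* All sizes in (6) are at most $K=4^{\ell_0}$, and every power of $K$ is $o(L)$. Put $\hat u=\hat h\tilde R-\hat g$. Then
$$
\mathbb P\|\hat u\|^2\le\nu_{\ell_0}\le\mathbb P\|h^0\tilde R\|^2=O_p(1).
$$
Statements below about a unit vector $a\in\mathbb R^k$ hold uniformly in $a$.

*Step 1: uniform convergence.* Condition on the first fold. Call a class of functions *small* if, for some fixed $c$, it is bounded by $L^c$ and its Rademacher complexity at sample size $m$ is $O(L^ct^{-1/2})$ under every distribution. We use two published facts.

- Linear functions of $O(d)$ variables, truncated at $b$, form a VC-subgraph class of index $O(d)$. Any class with that index and bound has Rademacher complexity $O(b\sqrt{d/m})$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7 and Corollary 2.2.8).
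- Applying $\Lambda$-Lipschitz maps, which may differ between observations, to a fixed number of classes gives a complexity of at most $\sqrt2\Lambda$ times the sum of their complexities (Maurer, 2016).

Linear functions of $A$ or $B$, truncated at a power of $L$, are thus small. So are products and Lipschitz functions of a fixed number of small classes. Taking mixtures does not increase the complexity. Conditional expectations given $C$ preserve smallness, by Jensen's inequality.

For a small class $\mathcal F$ and a variable $H$ with bounded second moment,
$$
\sup_{f\in\mathcal F}|(\mathbb P-E)(fH)|=\tilde O(t^{-1/4}).\tag{B.1}
$$
To see this, truncate $H$ at $t^{1/4}$. Symmetrisation and contraction bound the truncated part by $\tilde O(t^{1/4}t^{-1/2})$. The remainder is at most $L^ct^{-1/4}(\mathbb P+E)H^2$.

*Step 2: approximation of $g'$ by a small class.* We use a Gaussian representation, in the spirit of the use of Grothendieck's inequality by Srebro and Shraibman (2005). Let $M_l=\sum_i\lambda_iu_iv_i^T$ be a singular value decomposition of the fitted matrix. For independent standard normal $\eta_i$, put
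$$
a_\eta=\sum_i\lambda_i^{1/2}\eta_iu_i^T\tilde A,\qquad b_\eta=\sum_i\lambda_i^{1/2}\eta_iv_i^T\tilde B.
$$
Then $\hat g_l=E_\eta(a_\eta b_\eta)$. The variances $\sigma_a^2=E_\eta a_\eta^2$ and $\sigma_b^2=E_\eta b_\eta^2$ satisfy $\mathbb P\sigma_a^2\le K$ and $\mathbb P\sigma_b^2\le K$. In particular, $\mathbb P|\hat g_l|\le K$.

Let $\check g_l=E_\eta([a_\eta]_{L^7}[b_\eta]_{L^7})$, which belongs to a small class. Wherever $\sigma_a,\sigma_b\le L^2$,
$$
|\hat g_l-\check g_l|\le L^{-7}E_\eta(a_\eta^2|b_\eta|+|a_\eta|b_\eta^2)\le4/L.
$$
The event $\sigma_a>L^2$ has empirical probability at most $K/L^4$. On this event, $E_\eta[a_\eta]_{L^2}^2\ge L^4/4$. By (B.1), its true probability is therefore at most
$$
4L^{-4}E\,E_\eta[a_\eta]_{L^2}^2\le4L^{-4}\{K+o_p(1)\}.
$$
The same holds for $\sigma_b$. Since $\langle\cdot\rangle_L$ is 1-Lipschitz and bounded by $L$,
$$
(\mathbb P+E)\|g'-\langle\check g\rangle_L\|^2=O_p(K/L^2)=o_p(1).
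$$
The components of $h'$ and $\langle\check g\rangle_L$ belong to small classes. Applying (B.1) with $H=1,R,R^2$ yields
$$
\big[E\{a^T(h'R-g')\}^2\big]^{1/2}=\big[\mathbb P\{a^T(h'R-g')\}^2\big]^{1/2}+o_p(1).\tag{B.2}
$$

*Step 3: truncation.* With $\chi=\min(1,L/\|\hat g\|)$,
$$
h'R-g'=\chi\hat u+(h'-\hat h)R+(1-\chi)\hat hR+\chi\hat h(R-\tilde R).
$$
We have $|h_l'-\hat h_l|\le\hat h_l^2/L$, $\ \mathbb P\hat h_l^8\le K^8$ and $\mathbb P(\chi<1)\le kK/L$. By Hölder's inequality and (A.4), the last three terms have empirical $L_2$ norms $O_p(K^2/L)$, $O_p\{K(K/L)^{1/4}\}$ and $O_p(K/\sqrt m)$. As $0\le\chi\le1$, (B.2) gives
$$
E\{a^T(h'R-g')\}^2\le\mathbb P(a^T\hat u)^2+o_p(1)=O_p(1).\tag{B.3}
$$

*Step 4: centring.* Since $\bar E(\hat h\mid C)=0$, we have $|\bar E(h_l'\mid C)|\le\bar E(\hat h_l^2\mid C)/L$. The right side has empirical $L_2$ norm at most $K^2/L$. Applying (B.1) to the small class that contains $\bar E(h_l'\mid C)^2$ gives
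$$
E\|\bar h-h'\|^2=o_p(1).\tag{B.4}
$$
For any functions $h,g$ of $(Z,C)$, model $\mathcal M$ implies that
$$
E\{a^T(hR-g)\}^2=E\{(a^Th)^2\epsilon^2\}+E\{a^T(h\omega-g)\}^2.\tag{B.5}
$$
By (C1) and (B.3)–(B.5), $E\|\bar h\|^2=O_p(1)$.

Assume $\mathcal A_z$ from now on. By (B.4), (B.1), the bounds in Step 3, the constraint in (6) and (A.1),
$$
E(\bar hX^T)=\mathbb P(\hat hX^T)+o_p(1)=\mathbb P(h^0X^T)+o_p(1)=J_0+o_p(1).
$$
Passing from $(h',g')$ to $(\bar h,\bar g)$ changes the first term of (B.5) by $o_p(1)$. In the second term, it centres $a^T(h'\omega-g')$ under $\bar E$. Centring under the true conditional law cannot increase the second moment, and by (A.1) the two centrings differ by $\tilde O(t^{-1/2})$ in $L_2$. Hence
$$
E(\bar hR-\bar g)^{\otimes2}\preceq\mathbb P\hat u^{\otimes2}+o_p(1)I.\tag{B.6}
$$

*Step 5: comparison with the benchmark.* Let $h^\dagger=h_\alpha-\bar E(h_\alpha\mid C)$, which is linear in $A$. Put $H_\alpha=\sup_\gamma E_\gamma(\|h_\alpha\|^8\mid C)^{1/8}$. Then
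$$
\|h^\dagger-h_\alpha\|\le\min(1,\|\theta\|\bar F_u)\,H_\alpha,\qquad \bar E(\|h^\dagger\|^2\mid C)\le H_\alpha^2.
$$
Thus $h^\dagger-h_\alpha$ is $o_p(1)$ in $L_{8/3}$, and its products with $X$ and $R-\beta^TB$ are $o_p(1)$ in $L_2$. Polarisation of the quadratic form in (C2) shows that $\Delta(\bar S-S_{\gamma^*})$ has $L_2$ norm $O(\|\theta\|)$. It follows that
$$
\Lambda:=\mathbb P(h^0X^T)\{\mathbb P(h^\dagger X^T)\}^{-1}=J_0J_\alpha^{-1}+o_p(1).
$$
By (A.4) and Chebyshev's inequality, $u^\dagger=\Lambda\{h^\dagger(\tilde R-\beta^TB)-\Delta\bar S\}$ then satisfies
$$
\mathbb P(u^\dagger)^{\otimes2}=J_0V(\alpha,\beta,\Delta)J_0^T+o_p(1).\tag{B.7}
$$

On the second fold, a product of a linear function of $A$ and one of $B$ equals $\tilde A^TM\tilde B$ for a matrix $M$ of rank at most one. Its nuclear norm is the product of their empirical $L_2$ norms. Each component of $\Lambda(h^\dagger\beta^TB+\Delta\bar S)$ is a sum of two such products, because $B$ includes the constant. So $u^\dagger$ arises from a pair that satisfies the equality constraint in (6) and has sizes $O_p(1)$. With probability tending to one, this pair is feasible at the selected $\ell$.

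That $\ell$ satisfies $\nu_\ell-\nu_{\ell+1}\le\nu_{\ell_0}/\ell_0$. For any $l,l'$, replace $\hat u_l$ by
$$
\hat u_l\pm\ell_0^{-1/2}(u_{l'}^\dagger-\hat u_{l'}).
$$
This preserves the equality constraint. As $\ell_0\ge4$, all sizes remain at most $2^{\ell+1}$. The objective is therefore at least $\nu_{\ell+1}$ for both signs, whence
$$
2\big|\mathbb P\{\hat u_l(u_{l'}^\dagger-\hat u_{l'})\}\big|\le\ell_0^{-1/2}\big\{\nu_{\ell_0}+\mathbb P(u_{l'}^\dagger-\hat u_{l'})^2\big\}=o_p(1).
$$
Consequently $\mathbb P(u^\dagger)^{\otimes2}=\mathbb P\hat u^{\otimes2}+\mathbb P(u^\dagger-\hat u)^{\otimes2}+o_p(1)$. Together with (B.6) and (B.7), this proves the lemma. $\square$

*Proof of Proposition 1.* All sums are over the main fold, and $N/n\to1$. By the definition of $\hat\psi$,
$$
\sqrt N(\hat\psi-\psi^*)=J_3^{-1}N^{-1/2}\sum_j(W_j^1+QW_j^0)R_j.\tag{B.8}
$$

*Correct IV model.* By Lemma 4(ii), the reset occurs with vanishing probability, and $\hat J=E(\bar hX^T)+o_p(1)$. By Lemma 5 and (5), both $\hat J$ and $J_3$ equal $J_0+o_p(1)$. Hence $J_0^{-1}$ is bounded and $Q=o_p(1)$. By (A.4), the terms involving $Q$ are negligible in (B.8) and in $\hat V$. Note also that the index $e_0$, with $\beta=0$ and $\Delta=0$, is a benchmark.

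For $b\in\mathbb R^k$, apply Lemma 4 with $a=(b^T,0^T)^T$. Then $T_j=b^T\tau_j$ for vectors $\tau_j$ that are independent and centred given $\mathcal C$. Put $\Sigma=N^{-1}\sum_jE(\tau_j^{\otimes2}\mid\mathcal C)$.

The two parts of $T_j$ are conditionally uncorrelated. Under the fitted law, $\zeta_j$ has conditional second moment matrix at most $I$, by the choice of $\Omega$. Under the true law, it is at most $\{1+\tilde O(t^{-1/2})\}I$ uniformly in $j$, by (A.1). Using Lemma 4(i) to remove the weights, we obtain for unit $b$
$$
E\{(b^T\bar h)^2\epsilon^2\}-o_p(1)\le b^T\Sigma b\le E\{(b^T\bar h)^2\epsilon^2\}+N^{-1}\|\rho\|^2+o_p(1).\tag{B.9}
$$
Since $B$ includes the constant, the vector with blocks $U_j(0^T,b^T)^T$ lies in the range of $\Pi$. Its distance from $y_a(\omega)$ is at least $\|\rho\|$. By (A.1) and Chebyshev's inequality,
$$
\frac{\|\rho\|^2}N\le\frac1N\sum_j\Big(\bar E\big[\{b^T(\bar h\omega-\bar g)\}^2\mid C_j\big]+\frac{1+\omega(C_j)^2}L\Big)=E\{b^T(\bar h\omega-\bar g)\}^2+o_p(1).
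$$
These bounds are uniform over unit $b$. By (B.5) and Lemma 5,
$$
\Sigma\preceq J_0V(\alpha,\beta,\Delta)J_0^T+o_p(1)I.\tag{B.10}
$$
In particular, $\Sigma=O_p(1)$. Moreover, $E(b^T\bar h)^2\ge\|E(b^T\bar hX)\|^2/E\|X\|^2$. So (C1), Lemma 5 and (B.9) give $\Sigma^{-1}=O_p(1)$.

Next, Lemma 4(i) gives
$$
\sum_jE(T_j^4\mid\mathcal C)=\tilde O\big(N+\|\rho\|^2\max_j\|\rho_j\|^2\big)=\tilde O(n\iota)=o_p(N^2).
$$
Let $V_n=J_0^{-1}\Sigma J_0^{-T}$. Lyapunov's theorem, applied conditionally on $\mathcal C$, shows that $V_n^{-1/2}\sqrt N(\hat\psi-\psi^*)\to N(0,I)$. The fourth-moment bound also gives $N^{-1}\sum_j\tau_j^{\otimes2}=\Sigma+o_p(1)$. By Lemma 4(iv), $\hat V=V_n+o_p(1)$. This proves (a) in this case, and (B.10) proves (b).

*Correct outcome model.* Let $\mathcal G$ be generated by $\mathcal C$ and all $Z_j$. The reset decision and all $W_j^0$ and $W_j^1$ are $\mathcal G$-measurable. The reset rule and Lemma 5 ensure that
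$$
N^{-1}\sum_j\|W_j^1\|^2\le2+2N^{-1}\sum_j\|\bar h_j\|^2=O_p(1).
$$
By Lemma 4(i), $\max_j(\|W_j^0\|^2+\|W_j^1\|^2)=o_p(N)$. Hence $J_3$ and $\hat J$ are within $o_p(1)$ of their conditional means $J_3'$ and $\hat J'$ given $\mathcal G$, which are $O_p(1)$. Define the $\mathcal G$-measurable vectors
$$
\Psi_j=(J_3')^{-1}\big[W_j^1+\{I-\hat J'(J_3')^{-1}\}W_j^0\big].
$$
By (C3), (B.8) and Lemma 4(iii)–(iv),
$$
\sqrt N(\hat\psi-\psi^*)=N^{-1/2}\sum_j\Psi_j\epsilon_j+o_p(1),\qquad \hat V=N^{-1}\sum_j\Psi_j^{\otimes2}\epsilon_j^2+o_p(1).
$$
Here $\sum_j\|\Psi_j\|^2=O_p(N)$ and $\sum_j\|\Psi_j\|^4=o_p(N^2)$. By construction, $N^{-1}\sum_j\Psi_jE(X_j\mid\mathcal G)^T=I$. The Cauchy–Schwarz inequality and (C1) then show that
$$
V_n=N^{-1}\sum_j\Psi_j^{\otimes2}E(\epsilon_j^2\mid\mathcal G)
$$
and its inverse are $O_p(1)$. Conditionally on $\mathcal G$, Lyapunov's theorem gives the normal limit, and Chebyshev's inequality gives $\hat V=V_n+o_p(1)$. $\square$

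## Appendix C: General classes and the lower bound

*Proof of Corollary 2.* For an integer $b\ge1$, an index $e'\in\mathcal E^k$ and an adjustment $m'\in\mathcal B$, put $h=[e']_b-\bar E([e']_b\mid C)$. Compute, on the first fold, the empirical second moment matrix of the stacked vector
$$
\Phi=(1,\ hY,\ h\otimes X,\ h[m']_b,\ \bar S),
$$
which has fixed dimension. Partition the space of these matrices into cubes of side $1/b$. From each cube reached by some pair $(e',m')$, choose one such pair, and append $[e']_b$ to $e$ and $[m']_b$ to $B$. Do this for $b=1,2,\dots$ until the limit of $\sqrt n$ functions would be exceeded. For fixed $b$, the number of cubes reached is $O_p(1)$. Level $b$ is thus completed with probability tending to one.

Assume $\mathcal A_z$ and fix $b$. As $r$ is fixed, $\delta_1(C)$ and $\|\bar S-S_{\gamma^*}\|$ are bounded by a multiple of $\|\theta\|$ times sums of $\bar F_u$ and $F_u^2$, respectively, over finitely many fixed directions. Replacing $\bar\gamma$ by $\gamma^*$ therefore changes the empirical matrices by $o_p(1)$, uniformly over pairs. By the argument for (B.1), they are then uniformly within $o_p(1)$ of their population versions.

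For a pair with bounded eighth moments, truncation changes $\Phi$ by $O(1/b)$ in $L_2$. Its population matrix is hence within $O(1/b)+o_p(1)$ of that of the representative of its cube. The Jacobian and the variance (1) are Lipschitz functions of this matrix, as long as the matrix, $\psi^*$, $\Delta$ and the inverse Jacobian are bounded.

For large fixed $b$, the representative with the same $\Delta$ is thus a benchmark. Its variance is within $O(1/b)+o_p(1)$ of that of the given G-estimator. Apply Proposition 1(b) and let $b\to\infty$. $\square$

*Proof of Proposition 3.* Let $n_c$ be the number of observations in stratum $c$. By Jensen's inequality,
$$
s_n:=\frac1nE\sum_c\frac{n_c}{n_c+1}=E\frac1{n_{C_1}+1}\ge\frac1{2+(n-1)/D}\ge\frac\varrho{1+2\varrho}=:s_0.
$$
Take $\psi^*=\pm n^{-1/2}$, and give stratum effects $x_1,\dots,x_D$ independent standard normal priors. With prior probability tending to one, their first two empirical moments are within $D^{-1/4}$ of 0 and 1, and their eighth is at most 106. Call such values *typical*. Let $v$ and $v'$ be independent standard normal errors.

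In design 1, let $X=Z$ and $Y=\psi^*Z+x_C+v$. The benchmark with index $Z$ and adjustment $x_C$ has variance $V_0=1$.

In design 2, let $X=(1+x_C)Z+v$ and $Y=\psi^*(1+x_C)Z+v'$. The benchmark with index $(1+x_C)Z$ and no adjustment has variance tending to $V_0=1/2$.

For typical $x$, these laws satisfy all conditions of the proposition. Suppose that the stated statistics exist. The sign of $\hat\psi$ then differs from that of $\psi^*$ with probability at most $\Phi_0\{-(\lambda V_0)^{-1/2}\}+o(1)$, where $\Phi_0$ is the standard normal distribution function. This holds along all typical sequences, hence uniformly over them, and hence on average over the prior.

We bound the same average error from below. For testing $N(\mu/\sqrt n,\Xi)$ against $N(-\mu/\sqrt n,\Xi)$, the smallest average error is $\Phi_0(-\sqrt{\mathcal J})$, with $\mathcal J=\mu^T\Xi^{-1}\mu/n$. This is convex and decreasing in $\mathcal J$. If such a problem arises conditionally on data whose law does not involve $\psi^*$, the error is therefore at least $\Phi_0(-\sqrt{E\mathcal J})$.

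In design 1, condition on all $(Z_j,C_j)$. Then $\mu=(Z_j)_j$ and $\Xi=I+\Upsilon\Upsilon^T$, where $\Upsilon$ is the matrix of stratum indicators. So $E\mathcal J=n^{-1}E\,\mathrm{tr}\,\Xi^{-1}=1-s_n$. Comparing the two error bounds gives
$$
\lambda\ge\frac1{1-s_0}=1+\frac\varrho{1+\varrho}.
$$

In design 2, condition also on all $X_j$. The vector $\{(1+x_{C_j})Z_j\}_j$ is then normal, with some mean $\mu$ and a covariance matrix $\Xi'$ of trace $\sum_cn_c/(n_c+1)$. The outcomes are $N(\psi^*\mu,I+\Xi'/n)$. Hence $E\mathcal J\le E\|\mu\|^2/n=2-s_n$, and
$$
\lambda\ge\frac2{2-s_0}=1+\frac\varrho{2+3\varrho}.
$$
Both inequalities contradict the choice of $\lambda$. $\square$
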